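# Superlinear Convergence of an Interior Point Method for Definable Barriers without Nondegeneracy or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** A path-following method is studied for minimizing a linear function over a convex set with a $\nu$-self-concordant barrier. The optimal set is assumed nonempty and bounded, a point near the central trajectory is given, and arithmetic is exact. The predictor is a power of an affine map obtained from two Cholesky factors. The method keeps the $O(\sqrt\nu\log(1/\varepsilon))$ bound. If the gradient of the barrier is definable in an o-minimal structure, it converges superlinearly with no assumption of uniqueness, nondegeneracy or strict complementarity. This covers semidefinite, hyperbolic, power cone, exponential cone and quantum relative entropy programs. In polynomially bounded structures, which cover the first three classes, $O(\log\log(1/\varepsilon))$ evaluations of the barrier suffice, uniformly over each definable family of problems. If the barrier is the negative logarithm of a polynomial, the method matches every piecewise algebraic path in a wide neighborhood of the central trajectory, up to polynomial factors in the dimension, $\nu$ and the degrees, and a doubly logarithmic factor in the accuracy. For unrestricted self-concordant barriers, no deterministic method based on such evaluations is always superlinear.

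## 1. Introduction

In 1990, Tsuchiya and Tanabe [22] examined how interior point methods for linear programming behave near a degenerate optimal vertex. One of their findings was that the negative centering direction $-d_{\rm C}$ yields quadratic convergence. The reason is that the problem near a vertex is almost invariant under dilations, and $-d_{\rm C}$ generates these dilations.

The question of how much regularity fast local convergence needs has since been studied class by class. Linear programs need none [24]. For monotone complementarity problems, the usual methods are only linearly convergent without strict complementarity [14], but special predictors restore superlinear convergence [12, 21]. For semidefinite programs, superlinear convergence was proved under strict complementarity [9]. The semidefinite central trajectory is analytic in a suitable root of its parameter [3], and Mohammad-Nezhad, Sampourmahani and Terlaky [13] recently used such reparametrizations to obtain superlinear methods without strict complementarity. For more general cones, Nesterov and Tunçel [18] obtained superlinear convergence with the predictor $-d_{\rm C}$. They assume a barrier of negative curvature, a sharp optimal solution and a boundedness condition along the trajectory.

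A global form of the question was answered for linear programming by Allamigeon, Dadush, Loho, Natura and Végh [1]. Up to a polynomial factor, their method needs no more iterations than the number of segments of any polygonal path in the wide neighborhood. That number can be exponential [2].

In this paper we replace the dilations of [22] by general affine maps, which the method measures as it proceeds. Under the assumptions of §2, we obtain a single method with the usual polynomial bound, and show the following.

(1) If the gradient of the barrier is definable in an o-minimal structure, the objective values converge superlinearly. If the structure is polynomially bounded, the order exceeds one by an amount depending on the problem (Theorem 5.2).

(2) Over a definable family of problems, multiplying the path parameter by $2^\ell$ takes $O(\ell/\log\ell)$ evaluations, and $O(\log\ell)$ in the polynomially bounded case. The constants depend on the family but not on the data (Theorem 5.3).

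(3) Let the barrier be $-\log p$ for a polynomial $p$. If $R$ algebraic arcs of degree at most $d$ traverse the wide neighborhood, the method needs at most $R\cdot{\rm poly}(n,\nu,\deg p,d)$ evaluations, times a factor logarithmic in the width of the neighborhood and doubly logarithmic in the accuracy (Theorem 6.3).

(4) Some condition on the barrier is necessary for (1)–(3), even in dimension two (Theorem 7.1).

The method uses only gradients and Hessians, and is not told any exponent, degree or optimal partition. Property (3) carries the comparison of [1] from linear to hyperbolic programs, and from straight to curved steps. For linear programs themselves, the bound of [1] is better and gives finite termination.

O-minimality was used earlier to prove convergence of central trajectories [7] and semismoothness of tame maps [4]. Updates along one-parameter groups occur in the geodesic method for symmetric cones [19]. Our predictor is also in the spirit of Aitken's extrapolation. It does not require the feasible region to have any symmetry.

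## 2. Problem

Let $Q\subset R^n$ be a nonempty open convex set with closure $\bar Q$. We consider

$$\langle{\rm P}\rangle\qquad \text{minimize } c^Tx,\quad\text{subject to } x\in\bar Q .$$

We assume the following conditions.

(i) A $\nu$-self-concordant barrier $f$ for $Q$ is given, where $\nu\ge1$. That is, $f$ is a convex $C^3$ function which tends to infinity at the boundary, with $|D^3f[h,h,h]|\le2(D^2f[h,h])^{3/2}$ and $(Df[h])^2\le\nu D^2f[h,h]$.

(ii) We have $c\ne0$, and the optimal set is nonempty and bounded.

Let $x^*$ be an optimal solution, and let $g(x)=c^T(x-x^*)$ be the *gap*. The method does not know the optimal value. We put

$$\eta(x)=-\nabla f(x),\qquad B(x)=\nabla^2f(x),\qquad \|h\|_x=(h^TB(x)h)^{1/2},$$

and write $\|\cdot\|_x^*$ for the dual norm. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. By (ii), $B(x)$ is positive definite, and $tc^Tx+f(x)$ has a unique minimizer $x(t)$ for every $t>0$. It satisfies $\eta(x(t))=tc$, and $c^Tx(t)$ is nonincreasing. Proximity to this *central trajectory* is measured by

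$$\delta(x,t)=\|tc-\eta(x)\|_x^* .$$

Our last assumption is the following.

(iii) A pair $x^0\in Q$, $t_0>0$ with $\delta(x^0,t_0)\le1/9$ is given.

An *evaluation* at $x$ decides whether $x\in Q$ and, if so, returns $\eta(x)$ and $B(x)$. Arithmetic, including square roots, is exact. Constants in $O(\cdot)$ are absolute from now on.

We use the following standard facts [16, Chapter 4; 17]. Let $x\in Q$ and $r=\|y-x\|_x$. If $r<1$, then $y\in Q$ and

$$(1-r)^2B(x)\preceq B(y)\preceq(1-r)^{-2}B(x),\qquad \|\eta(y)-\eta(x)\|^*_x\le \frac r{1-r}.\tag{2.1}$$

Without restriction on $r$,

$$(\eta(x)-\eta(y))^T(y-x)\ge\frac{r^2}{1+r}\quad(y\in Q),\tag{2.2}$$

$$\eta(x)^T(y-x)\ge-\nu\quad(y\in\bar Q).\tag{2.3}$$

In particular $g(x(t))\le\nu/t$ by (2.3), and $\|c\|_x^*\le g(x)$ because the unit ball of $\|\cdot\|_x$ around $x$ is feasible.

If $t\ge0$ and $\delta=\delta(x,t)<1$, then $x(t)$ exists, and the Newton iterate $x^+=x+B(x)^{-1}(\eta(x)-tc)$ lies in $Q$. Moreover,

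$$\|x-x(t)\|_x\le\frac\delta{1-\delta},\qquad\delta(x^+,t)\le\Big(\frac{\delta}{1-\delta}\Big)^2.\tag{2.4}$$

Finally, the short-step method maintains $\delta\le1/9$ and passes from $t$ to $t'>t$ with $O(1+\sqrt\nu\log(t'/t))$ evaluations.

## 3. Search Directions and the Predictor

The centering direction is $d_{\rm C}=B^{-1}\eta$, and $t\,x'(t)=-d_{\rm C}(x(t))$. Suppose that $Q$ is a polyhedral cone with apex $x^*$, and that $f$ is the logarithmic barrier of its facets. Then $x-d_{\rm C}(x)=x^*$, and the homothety $T$ with center $x^*$ and ratio $1/2$ sends $x(t)$ to $x(2t)$. The step of [22, §5] with step-size $1-2^{-N}$ is

$$x-(1-2^{-N})d_{\rm C}(x)=T^Nx.\tag{3.1}$$

The left side of (3.1) does not generalize well. Consider minimizing $x_2$ with $f=-\log(x_2-x_1^2)-\log x_1$. Here $x(t)=((2t)^{-1/2},\,3/(2t))$. A step along $-d_{\rm C}$ from $x(t)$ reaches the boundary at step-size $\sqrt{24}-4<0.9$, for every $t$. The right side of (3.1), however, is still exact if $T={\rm diag}(2^{-1/2},2^{-1})$.

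We recover such a map from the Hessians. Let $S(x)$ be the unique upper triangular matrix with positive diagonal such that $S(x)^TB(x)S(x)=I$. It is an inverse Cholesky factor, and $\|S(x)^{-1}h\|=\|h\|_x$. Define the *frame*

$$F(x)=\begin{pmatrix}S(x)&x\\0&1\end{pmatrix}.$$

For $x,x'\in Q$, the matrix $F(x')F(x)^{-1}$ represents the affine map

$$Ty=x'+S(x')S(x)^{-1}(y-x).\tag{3.2}$$

With $x=x(t)$ and $x'=x(2t)$, this is the map $T$ in both examples above.

Put $N_0=\lceil\log_2(4096\,n\nu^2)\rceil$ and $t_s=2^st_0$. The method maintains an integer $s\ge0$, a length $N\in\{N_0,2N_0,4N_0,\dots\}$, and two points $x,x'$ with

$$\delta(x,t_s)\le16^{-N},\qquad\delta(x',t_{s+1})\le16^{-N}.\tag{3.3}$$

It starts with $s=0$ and $N=N_0$, and establishes (3.3) by the short-step method followed by Newton steps. It then repeats the following *trial*.

> Form $T$ by (3.2), and evaluate at $y=T^Nx$ and $y'=T^{N+1}x$.
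>
> (a) If $y,y'\in Q$, and both $\delta(y,t_{s+N})$ and $\delta(y',t_{s+N+1})$ are at most $2^{-N}$, *accept*. Apply four Newton steps to each point to get the new $x,x'$. Replace $(s,N)$ by $(s+N,2N)$.
>
> (b) Otherwise, if $N>N_0$, replace $N$ by $N/2$.
>
> (c) Otherwise, replace $s$ by $s+N_0$, and restore (3.3) by the short-step method followed by Newton steps.

In (a), (2.4) shows that each Newton step at least squares $2\delta$. Four steps give $\delta\le2^{16-16N}\le16^{-2N}$, so (3.3) is preserved.

Cases (a) and (c) are called *moves*. Case (b) occurs no more often than (a), so we charge its two evaluations to an earlier move of type (a). A move of type (a) then costs at most 12 evaluations. A move of type (c), like the initialization, costs $O(\sqrt\nu N_0)$. The remaining arithmetic is $O(n^3)$ per evaluation and $O(n^3\log N)$ per trial, by repeated squaring.

Every move increases $s$ by at least $N_0$. Hence

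$$\text{the moves starting in an }s\text{-interval of length }w\text{ cost }O(\sqrt\nu(w+N_0)).\tag{3.4}$$

## 4. Basic Lemmas

The analysis rests on the change of frame over one doubling of the parameter:

$$G(t)=F(x(t))^{-1}F(x(2t)).$$

We abbreviate $F_s=F(x(t_s))$ and $G_s=G(t_s)$. In this section we show that $G$ is bounded, and that the method is fast wherever $G$ is nearly constant.

**Lemma 4.1.** Let $\omega(x,y)=4\nu+\eta(x)^T(y-x)$. For $x\in Q$,

$$\|y-x\|_x\le\omega(x,y)\quad(y\in\bar Q),\qquad\|h\|_x\le\omega(x,y)\|h\|_y\quad(y\in Q).\tag{4.1}$$

Consequently, for $t\le t'$,

$$\|F(x(t))^{-1}F(x(t'))\|\le8\nu,\qquad\|F(x(t'))^{-1}F(x(t))\|\le10\nu\,t'/t.\tag{4.2}$$

**Proof:** Let $r=\|y-x\|_x$ and $z=(x+y)/2$. By (2.2),

$$(\eta(x)-\eta(z))^T(y-x)\ge r^2/(2+r)\ge r-2.$$

By (2.3), $\eta(z)^T(y-x)\ge-2\nu$. Together these give the first inequality. If $\|h\|_y=1$, apply it to $y\pm h\in\bar Q$ and average. This gives the second.

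The upper blocks of $F(x)^{-1}F(y)$ are $S(x)^{-1}S(y)$ and $S(x)^{-1}(y-x)$. Its norm is therefore at most $(2\omega^2+1)^{1/2}\le2\omega$, where $\omega=\omega(x,y)\ge3\nu$. Finally, $\omega(x(t),x(t'))\le4\nu$ and $\omega(x(t'),x(t))\le4\nu+\nu t'/t$. ∎

If $\delta=\delta(x,t)\le1/9$, then (4.1) and (2.3) give

$$t\,g(x)\le\delta\,\omega(x,x^*)-\eta(x)^T(x^*-x)\le4\nu\delta+(1-\delta)\nu\le2\nu.\tag{4.3}$$

Thus the gap is at most $\varepsilon$ once

$$s\ge\ell:=\log_2\frac{2\nu}{t_0\varepsilon}.\tag{4.4}$$

We consider only $\varepsilon$ with $\ell>0$. By (3.4), the method needs $O(\sqrt\nu(\ell+N_0))$ evaluations for every barrier, which is the usual polynomial bound.

**Lemma 4.2.** (a) Let $B,B'$ be positive definite with $e^{-\epsilon}B\preceq B'\preceq e^\epsilon B$. Their inverse Cholesky factors satisfy $\|S^{-1}S'-I\|\le e^{\sqrt n\epsilon}-1$.

(b) If $\delta=\delta(x,t)\le1/(8\sqrt n)$, then $E=F(x(t))^{-1}F(x)$ satisfies $\|E^{\pm1}-I\|\le8\sqrt n\,\delta$.

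**Proof:** Let $B_\tau=B^{1/2}(B^{-1/2}B'B^{-1/2})^\tau B^{1/2}$ for $0\le\tau\le1$, with factor $S_\tau$. Then $-\epsilon B_\tau\preceq\dot B_\tau\preceq\epsilon B_\tau$. The matrix $A=S_\tau^{-1}\dot S_\tau$ is upper triangular, and differentiation of $S_\tau^TB_\tau S_\tau=I$ gives $A+A^T=-S_\tau^T\dot B_\tau S_\tau$. In terms of the Frobenius norm,

$$\|A\|\le\|A\|_F\le\|A+A^T\|_F\le\sqrt n\,\epsilon.$$

Gronwall's inequality proves (a).

By (2.1) and (2.4), part (a) applies to $B(x)$ and $B(x(t))$, in either order, with $\epsilon=2\delta/(1-2\delta)\le8\delta/3$. So the triangular blocks of $E^{\pm1}$ are within $4\sqrt n\delta$ of $I$. The translation parts have norm at most $\delta/(1-2\delta)\le2\delta$. ∎

**Lemma 4.3.** The trial at $(s,N)$ is accepted if

$$\|G_{s+j}-G_s\|\le8^{-N}\qquad(0\le j\le N).\tag{4.5}$$

**Proof:** Write $F(x)=F_sE$ and $F(x')=F_{s+1}E'$, and let

$$\hat G=F(x)^{-1}F(x')=E^{-1}G_sE'.$$

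By (3.3), (4.2) and Lemma 4.2,

$$\|\hat G-G_s\|\le192\nu\sqrt n\,16^{-N}\le8^{-N}.$$

Put $\epsilon=2\cdot8^{-N}$. Then $\|E-I\|\le\epsilon$, and $\|\hat G-G_{s+j}\|\le\epsilon$ for $0\le j\le N$.

Since $F_{s+j+1}=F_{s+j}G_{s+j}$, we have the telescoping identity

$$F_s\hat G^k-F_{s+k}=\sum_{j=0}^{k-1}F_{s+j}(\hat G-G_{s+j})\hat G^{k-1-j}.\tag{4.6}$$

Multiply it by $F_s^{-1}$ and use (4.2). As $16\nu(N+1)\epsilon\le1$, induction gives

$$\|\hat G^k\|\le8\nu+k\cdot8\nu\cdot\epsilon\cdot16\nu\le16\nu\qquad(k\le N+1).$$

Now multiply (4.6) by $F_{s+k}^{-1}$ instead, and add the term $F_{s+k}^{-1}F_s(E-I)\hat G^k$. For $k\le N+1$ we obtain

$$\|F_{s+k}^{-1}F(x)\hat G^k-I\|\le160\nu^2\epsilon\Big(2^k+\sum_{j=0}^{k-1}2^{k-j}\Big)\le1920\nu^24^{-N}\le2^{-N-1}.$$

The last column of $F(x)\hat G^k$ is $(T^kx,1)$. Hence

$$r:=\|T^kx-x(t_{s+k})\|_{x(t_{s+k})}\le2^{-N-1}.$$

By (2.1), $T^kx\in Q$ and $\delta(T^kx,t_{s+k})\le r/(1-r)^2\le2^{-N}$. Take $k=N$ and $k=N+1$. ∎

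**Lemma 4.4.** Let $\varphi\ge N_0$ be a 1-Lipschitz function on an interval $I$. Suppose that every trial with $s\in I$ and $N\le\varphi(s)$ is accepted. Then all moves starting in $I$ are of type (a). They satisfy $N>\varphi(s)/2$, except for an initial run in which $N$ doubles at each move.

**Proof:** Case (c) is excluded by $\varphi\ge N_0$. Call a move *long* if $N>\varphi(s)/2$. A move which follows a rejection at the same $s$ is long, since the rejected length $2N$ exceeded $\varphi(s)$. A move which directly follows a long move at $(s,N)$ is also long, since

$$2N>\varphi(s)/2+N\ge\varphi(s+N)/2.$$

So a move which is not long is either the first in $I$, or directly follows another such move and has twice its length. ∎

Let $\beta\ge0$ and $0<\gamma\le1$. We call an interval $[a,b]$ *$(\beta,\gamma)$-regular* if every integer $s$ in it satisfies

$$\|G_{s+1}-G_s\|\le2^{\beta-\gamma\rho(s)},\qquad\rho(s)=\min\{s-a,\,b-s\}.\tag{4.7}$$

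**Lemma 4.5.** The moves starting in a $(\beta,\gamma)$-regular interval $[a,b]$ cost

$$O\big(\gamma^{-1}\{\sqrt\nu(\beta+N_0)+\log(2+b-a)\}\big).$$

**Proof:** By (3.4), the moves with $\rho(s)<(2\beta+10N_0)/\gamma$ are covered by the first term. On the rest of the interval put $\varphi=\gamma\rho/10\ge N_0$. If $j\le N\le\varphi(s)$, then

$$\|G_{s+j}-G_s\|\le N2^{\beta-\gamma\rho(s)+N}\le2^{2N-\gamma\rho(s)/2}\le8^{-N}.$$

Thus Lemmas 4.3 and 4.4 apply. The initial run has $O(\log(2+b-a))$ moves. A later move from the left half multiplies $s-a$ by at least $1+\gamma/20$. One from the right half multiplies $b-s$ by at most $1-\gamma/20$. Since $\rho\ge1$ on this part, the bound follows. ∎

## 5. Properties of the Iteration for Definable Barriers

A *structure* on the real field is a collection of subsets of the spaces $R^k$ which contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members are called *definable*, as are maps with definable graphs. It is *o-minimal* if every definable subset of $R$ is a finite union of points and intervals. It is *polynomially bounded* if every definable function of one variable is eventually bounded by a polynomial.

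We use three facts about o-minimal structures.

* Sets described by first-order formulas in definable sets are definable. In particular, derivatives and finite suprema of definable families of functions are definable [5].
* For a definable function $\phi(w,t)$ of a parameter $w$ and $t>0$, there is an integer $J$ with the following property. For each $w$, fewer than $J$ points cut $(0,\infty)$ into open intervals on which $\phi(w,\cdot)$ is monotone and of constant sign. This follows from monotonicity and uniform finiteness [5, Chapter 3].
* In a polynomially bounded structure, a definable function of $r$ is eventually zero or is asymptotic to $Cr^a$, with $C\ne0$, as $r\to\infty$ [10].

We call $\langle{\rm P}\rangle$ *definable* if $\eta:Q\to R^n$ is definable in an o-minimal structure. The function $f$ itself need not be. A family of problems satisfying (i) and (ii), with common $n$ and $\nu$, is *definable* if $(w,x)\mapsto\eta_w(x)$ and $w\mapsto c_w$ are definable in one such structure. For example, one may fix a definable barrier on a cone and let $w$ describe the affine section and the objective.

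The usual barriers for linear, second-order cone, semidefinite and hyperbolic programs [8] have semialgebraic gradients. Those for power cones with fixed real exponents have gradients definable in a polynomially bounded o-minimal structure [11]. Those for the exponential cone and the quantum relative entropy cone [6] are definable in the real exponential field, which is o-minimal [23]. Here the matrix logarithm is defined through the spectral decomposition. Products of these cones are covered as well.

**Lemma 5.1.** For a definable family there are an integer $J$ and a nonincreasing function $\psi$ on $[1,\infty)$ with the following properties. For each member and each $t_0$, there are fewer than $J$ *cut points* on the $s$-axis such that

$$\|G_{s+1}-G_s\|\le\psi(2^k)\le\frac{16\nu(n+1)}{k+1}\tag{5.1}$$

whenever $k\ge0$ is an integer and $s$ is farther than $k$ from every cut point. If the structure is polynomially bounded, then $\psi(r)\le Cr^{-\gamma}$ for some $C$ and $\gamma\in(0,1]$.

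**Proof:** The trajectory is defined by $\eta_w(x)=tc_w$, and the Cholesky factorization is semialgebraic. Hence $\Delta_w(t)=G_w(2t)-G_w(t)$ is definable in $(w,t)$.

Call $(w,t)$ *$r$-good* if every entry of $\Delta_w$ is monotone and of constant sign on $[t/r,tr]$. Define

$$\psi(r)=\sup\{\|\Delta_w(t)\|:(w,t)\text{ is }r\text{-good}\}.$$

This function is finite by (4.2), nonincreasing and definable. The second fact above, applied to each entry, provides the cut points and the first inequality in (5.1).

Let $(w,t)$ be $2^k$-good, and let $\phi$ be an entry of $\Delta_w$. Then $|\phi(2^jt)|\ge|\phi(t)|$ holds either for all $0\le j\le k$ or for all $-k\le j\le0$. These $k+1$ values have the same sign, and their sum telescopes to a difference of two entries of $G_w$. By (4.2), $(k+1)|\phi(t)|\le16\nu$. This proves the second inequality.

In particular $\psi(r)\to0$. The last assertion now follows from the third fact. ∎

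**Theorem 5.2.** Let $\langle{\rm P}\rangle$ be definable and satisfy (i)–(iii). Let $x^{(k)}$ be the point $x$ after the $k$-th move. The first $k$ moves need at most $12k+C$ evaluations, and

$$\frac{g(x^{(k+1)})}{g(x^{(k)})}\to0.$$

If the structure is polynomially bounded, then $g(x^{(k+1)})\le C\,g(x^{(k)})^{1+\alpha}$ for all large $k$. The constants $C$ and $\alpha>0$ depend on the problem and the starting data.

**Proof:** We first show that, for all large $s$, the current point satisfies

$$\frac1{8t_s}\le g(x)\le\frac{2\nu}{t_s}.\tag{5.2}$$

The upper bound is (4.3). If $\|\eta(x)\|_x^*\le1/4$, then (2.4) with $t=0$ shows that $x(0)$ exists and

$$0<g(x(0))\le g(x)+\tfrac13\|c\|_x^*\le\tfrac43g(x).$$

This is impossible for large $s$. Hence $t_sg(x)\ge\|t_sc\|_x^*\ge1/4-1/9>1/8$.

Apply Lemma 5.1 to the family with one member. It gives $G_{s+1}-G_s\to0$. Fix $\bar N\ge N_0$. By Lemma 4.3, all trials with $N\le\bar N$ are accepted when $s$ is large. By Lemma 4.4, all sufficiently late moves are of type (a) and have $N>\bar N/2$. This proves the bound on evaluations, and shows that the lengths of the moves tend to infinity. By (5.2), a late move multiplies the gap by at most $16\nu2^{-N}$, which tends to zero.

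In the polynomially bounded case, $\|G_{s+j}-G_s\|\le C'2^{-\gamma s}$ for all $j\ge0$ and all large $s$. Lemmas 4.3 and 4.4 therefore apply with $\varphi(s)=\gamma s/4$ on a half-line. During the initial run, $s-N$ is constant while $N$ doubles, so the run is finite. Each later move multiplies $s$ by more than $1+\gamma/8$. By (5.2), we may take $\alpha=\gamma/8$. ∎

An asymptotic rate could in principle set in arbitrarily late for badly chosen data. The next theorem shows that the total delay is bounded over a whole family.

**Theorem 5.3.** Consider a definable family, and let $\ell$ be given by (4.4). There are constants $\ell_0$ and $C$, depending only on the family, such that the following hold for every member and every starting pair satisfying (iii).

(a) If $\ell\ge\ell_0$, a gap of at most $\varepsilon$ is reached with $O(\ell/\log\ell)$ evaluations.

(b) If the structure is polynomially bounded, it is reached with at most $C\log(2+\ell)$ evaluations.

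**Proof:** The cut points divide $[0,\ell]$ into at most $J$ intervals. Let $\rho(s)$ be the distance from $s$ to the nearer end of its interval.

In case (b), Lemma 5.1 shows that each interval is $(\beta,\gamma)$-regular with constants depending only on the family. Near the ends we use $\|G_{s+1}-G_s\|\le16\nu$. Lemma 4.5 gives the result.

For (a), (5.1) gives $\|G_{s+1}-G_s\|\le16\nu(n+1)/\rho(s)$. Put $\varphi=(\log_2\ell)/8$. Choose $\ell_0$ so that, for $\ell\ge\ell_0$,

$$N_0\le\varphi\le\tfrac12\sqrt\ell,\qquad\frac{32\nu(n+1)\varphi}{\sqrt\ell}\le\ell^{-3/8}=8^{-\varphi}.$$

Then (4.5) holds whenever $\rho(s)\ge\sqrt\ell$ and $N\le\varphi$. By Lemma 4.4, the moves with $\rho(s)\ge\sqrt\ell$ cost $O(\ell/\varphi+J\log\varphi)$. By (3.4), the others cost $O(J\sqrt\nu(\sqrt\ell+N_0))$. After enlarging $\ell_0$, the term $\ell/\varphi$ dominates. ∎

## 6. Properties of the Iteration for Polynomial Barriers

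The constants of §5 are not explicit. In this section we obtain explicit bounds when

$$f=-\log p,\qquad p\text{ a polynomial of degree }m,\quad p>0\text{ on }Q.\tag{6.1}$$

Every hyperbolic program has a barrier of this form [8].

Let $0<\theta\le1$. We call $z\in Q$ *$\theta$-central* if

$$z+\theta(z-y)\in\bar Q\quad\text{for all }y\in\bar Q\text{ with }g(y)\le g(z).\tag{6.2}$$

This condition does not refer to a barrier, and it includes the wide neighborhoods of all barriers. Indeed, let $\hat x$ be on the central trajectory of any $\hat\nu$-self-concordant barrier for $Q$. Let $z=\lambda\hat x+(1-\lambda)\hat y$, where $0<\lambda\le1$, $\hat y\in\bar Q$ and $g(z)=g(\hat x)$. For $y$ as in (6.2), inequality (4.1) for that barrier gives $\|z-y\|_{\hat x}\le8\hat\nu$. Hence $\hat x+(z-y)/(8\hat\nu)\in\bar Q$, and $z$ is $\lambda/(8\hat\nu)$-central. For linear programs, such points $z$ form the wide neighborhoods used in [1].

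An *arc of degree $d$* is a continuous map $z(\cdot)$ from a nondegenerate interval of positive *levels* into $Q$. The point $z(g)$ is required to have gap $g$, and the image must lie on an irreducible complex algebraic curve of degree at most $d$.

A segment on which the objective varies is an arc of degree one. A polynomial or rational predictor curve of degree $d$ on which the objective varies splits, at the critical points of the objective, into at most $2d$ arcs of degree $d$.

We describe the problem as seen from $z\in Q$ by

$$P_z(u)=\frac{p(z+S(z)u)}{p(z)},\qquad c_z=\frac{S(z)^Tc}{g(z)}.$$

Let $a(z)$ be the vector of all coefficients of $P_z$ and all entries of $c_z$.

**Lemma 6.1.** There is a number $K\ge1$ with $\log K=O(\sqrt\nu+m\log(2nm\nu/\theta))$ such that all $\theta$-central points $z,z'$ satisfy

$$\|a(z)\|_\infty\le K,\qquad\|G(1/g(z))-G(1/g(z'))\|\le K\|a(z)-a(z')\|_\infty.$$

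**Proof:** We write $K_1,K_2,\dots$ for numbers of the stated size.

We have $\|c_z\|\le1$. For $\|u\|<1$, convexity of $f$ and $\|\eta(z)\|_z^*\le\sqrt\nu$ give $0<P_z(u)\le e^{\sqrt\nu}$. On the cube $\|u\|_\infty\le n^{-1/2}$, Markov's inequality shows that one partial differentiation multiplies the maximum modulus by at most $\sqrt n\,m^2$. So the coefficients of $P_z$ are at most $e^{\sqrt\nu}(\sqrt n\,m^2)^m$ in modulus. This proves the first bound.

Put $g=g(z)$. In the coordinates $x=z+S(z)u$, consider the problem with barrier $-\log P_z$ and objective $c_z$. Its central point $u_\kappa$ with parameter $\kappa\in\{1,2\}$ corresponds to $x_\kappa=x(\kappa/g)$. Because $S(z)$ is upper triangular with positive diagonal, its frames are $\tilde F(u)=F(z)^{-1}F(x)$. Consequently

$$G(1/g)=\tilde F(u_1)^{-1}\tilde F(u_2).\tag{6.3}$$

We next locate $u_\kappa$. Let $L(y)=\eta(z)^T(y-z)$. By (2.3), $L\ge-\nu$ on $\bar Q$. By (6.2) and (2.3), $L(y)\le\nu/\theta$ if $y\in\bar Q$ and $g(y)\le g$. This applies to $y=x^*+(x_\kappa-x^*)/\nu$. Therefore

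$$L(x_\kappa)=\nu L(y)-(\nu-1)L(x^*)\le2\nu^2/\theta.$$

With $W=6\nu^2/\theta$, (4.1) now gives

$$\|u_\kappa\|\le W,\qquad\nabla^2(-\log P_z)(u_\kappa)\succeq W^{-2}I.\tag{6.4}$$

The minimizing property of $x_\kappa$ gives $f(x_\kappa)\le f(z)+2$. By convexity,

$$P_z\ge e^{-2}\quad\text{on the segment }[0,u_\kappa].\tag{6.5}$$

Let $\epsilon=\|a(z)-a(z')\|_\infty$, and use primes for the problem seen from $z'$. Since $\|G\|\le8\nu$, we may assume that $\epsilon\le1/K_1$, with $K_1$ as large as the following steps need.

There are at most $(n+1)^m$ monomials. So on $\|u\|\le W$ the polynomials $P_z,P_{z'}$ and their first two derivatives are bounded by $K_2$ and differ by at most $K_2\epsilon$. By (6.5), $P_{z'}\ge e^{-2}/2$ on $[0,u_\kappa]$. The primed domain contains $0$, and $P_{z'}$ vanishes on its boundary. Hence it contains $u_\kappa$.

The gradients and Hessians of the two barriers at $u_\kappa$ differ by at most $K_3\epsilon$. By (6.4), the Hessians agree up to a factor $e^{K_4\epsilon}$, and $\delta'(u_\kappa,\kappa)\le K_4\epsilon$. Apply Lemma 4.2(a) to the first factor, and Lemma 4.2(b) to the second factor, of

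$$E_\kappa=[\tilde F(u_\kappa)^{-1}\tilde F'(u_\kappa)]\,[\tilde F'(u_\kappa)^{-1}\tilde F'(u'_\kappa)].$$

We get $\|E_\kappa^{\pm1}-I\|\le K_5\epsilon$. By (6.3), $G(1/g(z'))=E_1^{-1}G(1/g)E_2$, which proves the second bound. ∎

The central trajectory may have exponentially large degree. Lemma 6.1 allows us to work on any arc of small degree in its wide neighborhood instead.

**Lemma 6.2.** Let an arc of degree $d$ consist of $\theta$-central points. Any compact interval of values $s$ for which $1/t_s$ is a level of the arc is a union of at most $6n^2md^2$ intervals which are $(\beta,1/(2d))$-regular, where

$$\beta=O\big(nm^2d^3\sqrt\nu\,\log(2nm\nu d/\theta)\big).$$

**Proof:** We first express $a(z)$ algebraically. We have $B=M/p^2$, where $M=\nabla p\nabla p^T-p\nabla^2p$ has entries of degree at most $2m$. Let $M_k$ be its $k$-th leading principal minor, with $M_0=1$. Let $w_k$ be the last column of the adjugate of its leading $k\times k$ block, padded with zeros. Then $w_k^TMw_k=M_{k-1}M_k$, and $w_j^TMw_k=0$ for $j<k$. Thus the $k$-th column of $S$ is

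$$p\,w_k/\sqrt{M_{k-1}M_k}.$$

For a multi-index $\alpha\neq0$, the coefficient of $u^\alpha$ in $P_z$ is therefore a polynomial in $z$ of degree at most $2nm^2$, divided by $\prod_k(M_{k-1}M_k)^{\alpha_k/2}$. The entries of $c_z$ have a similar form, with an extra factor $g(z)$ in the denominator. Hence the square of each entry of $a(z)$ is a quotient of polynomials of degree at most $6nm^2$.

Let $X$ be the compact Riemann surface of the curve containing the arc. By Bézout's theorem, a nonconstant function on $X$ given by a quotient of polynomials of degree at most $e$ takes each value at most $de$ times. In particular the function field of $X$ has degree at most $d$ over $\mathbb C(g)$. It follows that the square $\phi$ of each entry of $a$ satisfies a nontrivial equation

$$\sum_{j=0}^db_j(g)\phi^j=0,\qquad\deg b_j\le\Delta:=6nm^2d.\tag{6.6}$$

Choose a linear form $y$ in $z$ which generates the function field over $\mathbb C(g)$. The pair $(g,y)$ satisfies an irreducible equation $H(g,y)=0$ of degree at most $d$. Call a complex number *exceptional* if it is one of the following:

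* a root of the resultant ${\rm Res}_y(H,\partial H/\partial y)$;
* the value of $g$ at a pole of one of $z_1,\dots,z_n$;
* the value of $g$ at a zero of $pM_1\cdots M_n$, which is positive on the arc and so is not identically zero.

There are at most $d^2+nd+3n^2md\le5n^2md^2$ exceptional numbers. Their moduli cut the given range of levels into at most $6n^2md^2$ intervals. Let $(e^{\sigma_1},e^{\sigma_2})$ be one of them.

Over the annulus $e^{\sigma_1}<|g|<e^{\sigma_2}$, the surface $X$ is an unramified covering with at most $d$ sheets, on which $y$ takes distinct values. By continuity the arc follows one sheet. Hence $z(e^\sigma)$ continues holomorphically to the strip $\sigma_1<{\rm Re}\,\sigma<\sigma_2$, with period $2\pi ik$ for some $k\le d$. The minors do not vanish there. So each entry of $a(z(e^\sigma))$ continues holomorphically, with period $4\pi ik$.

These entries are bounded by $K$ for real $\sigma$, and their squares satisfy (6.6). Lemma A.1 in the Appendix therefore applies to each of them. Put $\sigma=-\log t_s$, and let $\rho(s)$ be as in (4.7) for the corresponding $s$-interval. If $\rho(s)\ge3d+3$, we obtain

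$$\|a(z(1/t_{s+1}))-a(z(1/t_s))\|_\infty\le20K(13d\Delta)^{3d^2\Delta}\,2^{-\rho(s)/(2d)}.$$

Lemma 6.1 then gives (4.7) with the stated $\beta$. If $\rho(s)<3d+3$, (4.7) follows from $\|G\|\le8\nu$. ∎

**Theorem 6.3.** Assume (i)–(iii) and (6.1). Let $0<\varepsilon<1/t_0$, and let $\ell$ be given by (4.4). Suppose that the levels $[\varepsilon,1/t_0]$ are covered by $R$ arcs of $\theta$-central points, of degrees $d_1,\dots,d_R$. Then the method reaches a gap of at most $\varepsilon$ with

$$O\Big(\sum_{i=1}^Rn^2md_i^3\Big\{nm^2\nu d_i^3\log\frac{2nm\nu d_i}\theta+\log(2+\ell)\Big\}\Big)$$

evaluations. In particular, if a polygonal path of $\theta$-central points with $R$ segments passes through these levels, the number of evaluations is

$$O\Big(R\,n^3m^3\nu\log\frac{2nm\nu}\theta+R\,n^2m\log(2+\ell)\Big).$$

**Proof:** The regular intervals of Lemma 6.2 cover $0\le s\le\ell-\log_2(2\nu)$. Apply Lemma 4.5 to each, with $\gamma=1/(2d_i)$, and add the costs. By (3.4), the initialization and the remaining range cost $O(\sqrt\nu N_0)$. For a polygonal path, discard the segments on which the objective is constant. The others are arcs of degree one which cover the same levels. ∎

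The method has no access to the arcs. Thus the bound holds simultaneously against all path-following methods whose steps are algebraic arcs in a wide neighborhood, whichever self-concordant barrier they use.

## 7. A Lower Bound for General Barriers

We now show that self-concordance alone is not enough. The proof adapts the bisection adversary of [15].

**Theorem 7.1.** There is an absolute constant $C>1$ with the following property. For every deterministic method which learns about $Q$ and $f$ only by evaluations, there is a problem satisfying (i)–(iii), with $n=2$ and $\nu=4$, such that:

(a) for every $k$, the $k$-th evaluated point is outside $Q$ or has gap at least $C^{-k}$;

(b) a single half-line of $1/4$-central points passes through all levels.

**Proof:** Fix a smooth function $\chi:(0,\infty)\to[0,1]$ which equals $1$ on $(0,1/2]$ and $0$ on $[1,\infty)$. For a sequence of bits $b_0,b_1,\dots$ and an integer $q\ge1$, put

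$$\xi(g)=4^{-q}\sum_{j\ge0}b_j4^{-j}\chi(16^jg),\qquad\zeta_\pm(g)=\sqrt g\pm\xi(g).$$

At each $g$, at most one term has nonzero derivatives. Hence $|\xi^{(i)}(g)|=O(4^{-q}g^{1/2-i})$ for $i=2,3$. Fix $q$ so large that, for all bits, $\zeta_\pm''<0$ and $|\zeta_\pm'''|\le3|\zeta_\pm''|/g$.

For a concave function $\zeta$ satisfying this last inequality, $-\log(\zeta(g)-u)-\log g$ is a 2-self-concordant barrier [17, §5.3]. Therefore

$$f(u,g)=-\log(\zeta_+(g)-u)-\log(\zeta_-(g)+u)-2\log g$$

is a 4-self-concordant barrier for $Q=\{(u,g):g>0,\ |u-\xi(g)|<\sqrt g\}$. We minimize $g$. For all bits, $x^0=(0,3)$ is central with $t_0=1$.

The optimal solution is $(u^*,0)$, where $u^*=4^{-q}\sum_j b_j4^{-j}$. Summing over the indices with $16^jg>1/2$ gives $|\xi(g)-u^*|\le2\cdot4^{-q}\sqrt g\le\sqrt g/2$. Thus $\bar Q$ contains the set $|u-u^*|\le\sqrt g/2$ and is contained in the set $|u-u^*|\le2\sqrt g$. This proves (b) for the half-line $u=u^*$, $g>0$.

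We choose the bits in response to the method. Suppose that the first $j$ bits are fixed, and that $(u,g)$ is evaluated. The two choices of $b_j$ leave two ranges for $u^*$, at distance $\frac23 4^{-q-j}$ from each other. Choose $b_j$ so that $|u-u^*|\ge\frac13 4^{-q-j}$ for every continuation. Then append zeros until $j'=j+q+2$ bits are fixed.

If $g\ge16^{-j'}$, the answer depends only on the fixed bits. If $0<g<16^{-j'}$, then $2\sqrt g<\frac18 4^{-q-j}$, so the point is outside $Q$ for every continuation. Points with $g\le0$ are always outside. All answers are therefore consistent with the final sequence, and (a) holds with $C=16^{q+2}$. ∎

## 8. Conclusion

The quadratic convergence of the negative centering direction reflects the self-similarity of a polyhedron near a vertex. We have shown that every convex program with a definable self-concordant barrier and a nonempty bounded optimal set has an analogous property: the change of frame $G(t)$ is bounded, and hence converges. Extrapolating this change gives superlinear convergence without regularity assumptions on the solution. For polynomial barriers, the same method competes with all algebraic paths in the wide neighborhood.

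Several questions remain. The order in Theorem 5.2 depends on the problem, and we do not know whether a fixed order is attainable in this generality. We also do not know whether $O(\ell/\log\ell)$ can be improved for the exponential cone. The polynomial in Theorem 6.3 has not been optimized, and rounding errors have not been considered.

## Appendix

We prove the estimate used in Lemma 6.2. Its first part is a Bernstein-type inequality for algebraic functions (cf. [20]), for which we give a direct argument.

**Lemma A.1.** Let $a$ be holomorphic on the strip $\sigma_1<{\rm Re}\,\sigma<\sigma_2$, with period $4\pi ik$, where $1\le k\le d$. Suppose that $|a|\le K$ on the real interval $(\sigma_1,\sigma_2)$, and that

$$\sum_{j=0}^db_j(e^\sigma)\,a(\sigma)^{2j}=0\tag{A.1}$$

for polynomials $b_j$, not all zero, of degree at most $\Delta$, where $\Delta\ge1$. Then there is a constant $\alpha_0$ such that

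$$|a(\sigma)-\alpha_0|\le4K(13d\Delta)^{3d^2\Delta}\,e^{-(\rho-1)/(2d)}$$

for all real $\sigma$ with $\rho=\min\{\sigma-\sigma_1,\sigma_2-\sigma\}\ge2d+1$.

**Proof:** Discard the $b_j$ which are identically zero. The others have at most $2d\Delta$ nonzero roots in total. So every open subinterval of $(\sigma_1,\sigma_2)$ of length one contains a point $\tau$ with $|\tau-\log|\zeta||\ge1/(6d\Delta)$ for every such root $\zeta$.

On the circle $|g|=e^\tau$, the ratio of the largest to the smallest value of $|g-\zeta|$ is

$$\coth\big(|\tau-\log|\zeta||/2\big)\le13d\Delta.$$

Hence each $|b_j(e^\sigma)|$ is positive and varies by at most a factor $\Gamma=(13d\Delta)^\Delta$ on the line ${\rm Re}\,\sigma=\tau$.

At a point of this line where $a\ne0$, the two largest terms of (A.1) have moduli within a factor $d$ of each other. If their indices are $i<j$, then

$$\Big|\log|a|^2-\frac1{j-i}\log\Big|\frac{b_i(e^\tau)}{b_j(e^\tau)}\Big|\Big|\le\log(d\Gamma^2)\le3\log\Gamma.$$

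Thus the finite values of $\log|a|$ on the line lie in a union of at most $d^2$ intervals, each of length $3\log\Gamma$. By continuity, either $a$ vanishes on the whole line, or $\log|a|$ varies there by at most $3d^2\log\Gamma$. Since $|a(\tau)|\le K$, in both cases

$$|a|\le K':=K\Gamma^{3d^2}\quad\text{on the line }{\rm Re}\,\sigma=\tau.$$

Choose such lines within distance one of each edge of the strip, and expand

$$a(\sigma)=\sum_{j\in\mathbb Z}\alpha_je^{j\sigma/(2k)}.$$

Apply Cauchy's estimate on the right line for $j>0$, and on the left line for $j<0$. For real $\sigma$ with $\rho\ge2d+1$, this gives

$$|a(\sigma)-\alpha_0|\le2K'\sum_{j\ge1}e^{-j(\rho-1)/(2d)}\le4K'e^{-(\rho-1)/(2d)}.\qquad∎$$
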